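# Minimax rates for the additive effect of a continuous-time treatment when covariates are recorded only at visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Joffe and Small (2011) showed that g-estimation from discrete visits is valid for a treatment that is sequentially randomized in continuous time, provided the underlying process is Markovian. We determine what any method can achieve when the Markov condition is replaced by path regularity. We keep their deterministic additive model, with a completely recorded binary treatment. The switching rates are bounded above and below and are Lipschitz in the covariate history. In mean square, the rates and the covariates that drive them are Hölder with exponent $\alpha\in(0,1)$, and the untreated outcome is Hölder with exponent $\beta\in(0,1)$. Visits are a sufficiently small distance $\Delta$ apart.

If all subjects share the same visit dates, and none falls at the start of the covariate history, then in the worst case the effect is determined only to order $\Delta^\alpha$. Shifting each subject's dates at random identifies it throughout the model if and only if $\alpha+\beta>1$. A visit at the start of the history identifies it for all $\alpha,\beta$. For each design we find the minimax error under the least favorable known treatment rule, up to constants and jointly in $\Delta$ and the sample size $n$. At fixed $\Delta$, the two identified cases have rates $n^{-(\alpha+\beta-1)/(2\alpha+2\beta+1)}$ and $n^{-\alpha/(2\alpha+1)}$. The lower bounds come from a process with a nonzero effect whose data imitate those of a completely randomized, ineffective treatment.

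## 1. Introduction and motivation

This paper concerns a treatment that can be started or stopped at any moment, on the basis of covariates that the analyst sees only at occasional visits. We ask how accurately its effect can be estimated when sequential randomization holds in continuous time but need not hold at the visits. We give a lower bound that applies to every estimator, and we show that it is attained.

We begin with the results whose limits we wish to find.

### 1.1. Review of g-estimation for discretely observed processes

In a structural nested model, one subtracts a hypothesized effect from the outcome and checks whether the remainder predicts treatment, given the past. Solving for the effect at which it does not is g-estimation [Robins (1992)]. Lok (2008) gave the continuous-time theory, in which the whole covariate history is available.

Zhang, Joffe and Small (2011), hereafter ZJS, considered covariates that are available only at visits. They pointed out that continuous-time sequential randomization (CTSR) then does not justify g-estimation, since covariate values between visits become unmeasured confounders. They introduced a stronger condition that does justify it, finite-time sequential randomization (FTSR). Their Theorem 5 derives FTSR from CTSR and a Markov condition.

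For non-Markovian processes, ZJS proposed the controlling-the-future method. It requires that treatment at a visit be unrelated to distant untreated outcomes once the nearer ones are controlled. Both approaches therefore restrict the memory of the process. Neither tells us whether a better method could do without such a restriction.

### 1.2. Examples of visit schedules

The answer depends on two features of the schedule, which can be seen in the applications discussed by ZJS.

**Example 1 (A cohort of patients already under care).** In a study of AZT, a physician may act on laboratory values that predate the first study visit. There is then no moment at which the analyst knows the whole history behind a decision. If instead that history begins at the first visit, there is one such moment.

**Example 2 (A survey whose rounds take time).** In a study of diarrhea and height, the interviews in one round may be spread over several weeks. If the dates are unrelated to the child, then an episode beginning on a given day falls just before the interview for some children and just after it for others.

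We will see that a visit at the start of the history restores identification, while variation in the dates does so only for sufficiently smooth processes. With a fixed number of visits, neither restores the parametric rate in the worst case.

### 1.3. Related work and sources of the methods

Adams, Saria and Rosenblum (2020) studied the bias that coarsening time causes in standard longitudinal estimators. The closest later work is Sun and Crawford (2023), who computed the bias of the g-formula for a linear Gaussian diffusion and raised nonlinear and non-Markovian processes as an open direction. These papers assess particular procedures. Hu and Wager (2023) proved minimax bounds for partially observed decision processes, but there the observed data satisfy sequential ignorability. We know of no earlier lower bound over all estimators for the problem of ZJS.

Several of our ingredients are borrowed. Our estimator for varying dates adapts the regression kink design [Card et al. (2015)]. Datta and Stein (2025) used local differencing to obtain smoothness thresholds for a confounded regression between densely observed Gaussian fields. The condition $\alpha+\beta>1$ is the one in Young's (1936) theory of integration. Restricting attention to events near a covariate measurement is an idea found in Cao et al. (2015).

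In the lower bound we hide a running sum under multiscale Laplace noise. This device comes from differential privacy [Dwork et al. (2010)], and Schauder series with Laplace coefficients are used by Boedihardjo, Strohmer and Vershynin (2024). We hide the confounder with a one-time pad [Shannon (1949)]. The work here is to make these devices produce a sequentially randomized process of exactly the permitted regularity.

Section 2 gives the model and the main theorems. Section 3 constructs the example behind the lower bounds, Section 4 gives matching estimators, and Section 5 discusses limitations. Proofs are in the Appendices.

## 2. What can be learned without a Markov condition

### 2.1. The deterministic model and its regularity conditions

Time runs over $[0,1]$ and all paths are càdlàg. Let $A_t\in\{0,1\}$ be the treatment, $N_t$ the number of its switches in $(0,t]$, and $C_t=\int_0^tA_u\,du$ the cumulative treatment. As in ZJS, the outcome $Y$ and the untreated outcome $Y^0$ satisfy
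$$
Y_t=Y^0_t+\Psi C_t. \tag{1}
$$
We take $|\Psi|\le1$. The covariates are $(Y,X)$, where the Euclidean *marker* $X$ holds the measurements on which decisions are based. It may include $Y$. Let $\mathcal F_t$ be generated by the entire path of $Y^0$ and the paths of $X$ and $A$ up to time $t$.

Fix $\alpha,\beta\in(0,1)$ and $M>1$, and put
$$s=\alpha+\beta .$$
We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\beta,M$.

**Definition 1.** A *rule* $F$ is a pair of jointly measurable functions $F^b_t(x,a)$, $b=0,1$, of the marker path on $[0,t]$ and the treatment path on $[0,t)$. It is *admissible* if its values lie in $[1/M,M]$ and there is a probability kernel $\rho_t$ on $[0,t]$ such that
$$
|F^b_t(x,a)-F^b_t(\tilde x,a)|\le M\int|x_u-\tilde x_u|\,\rho_t(du). \tag{2}
$$

The number $\lambda^b_t=F^b_t(X,A)$ is the rate of leaving treatment state $b$.

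**Definition 2.** For an admissible rule $F$, the class $\mathcal P(F)$ consists of the processes that satisfy (1) and the following conditions, for all $t,u,b$.

- (A1) $N_t-\int_0^t\lambda_u^{A_{u-}}du$ is an $\mathcal F_t$-martingale.
- (A2) $\|X_t-X_u\|\le M|t-u|^\alpha$ and $\|\lambda^b_t-\lambda^b_u\|\le M|t-u|^\alpha$.
- (A3) $\|Y^0_0\|\le M$ and $\|Y^0_t-Y^0_u\|\le M|t-u|^\beta$.

Condition (A1) is CTSR: the rule still gives the intensity when future untreated outcomes are revealed. Conditions (2) and (A2) ensure that frequent visits are informative about the decisions made between them. No condition limits the memory of any process.

### 2.2. Visit schedules

Let $\Delta=1/K$ for an integer $K\ge4$. A *schedule* is a random finite set $V\subset\{0\}\cup[\Delta,1]$, independent of the processes, whose points are at least $\Delta$ apart. We observe $n$ independent copies of
$$
O=\bigl(V,\ (A_t)_{0\le t\le1},\ (Y_v,X_v)_{v\in V}\bigr).
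$$

The *common* schedule is $\{\Delta,2\Delta,\dots,1\}$. The *staggered* schedule is $\{(k+\tau)\Delta:1\le k\le K-1\}$, where $\tau$ is uniform on $[0,1)$ and drawn separately for each subject. Either may be supplemented by an *initial visit* at time $0$, which gives four designs.

For any schedule, define
$$
r_0=\begin{cases}n^{-\alpha/(2\alpha+1)},&\text{if }P(0\in V)>0,\\1,&\text{otherwise,}\end{cases}
$$
$$
r_1=\begin{cases}(\Delta^{2\beta+1}/n)^{(s-1)/(2s+1)},&\text{if }s>1\text{ and }P(V\subset\Delta\mathbb Z)<1,\\1,&\text{otherwise,}\end{cases}
$$
and
$$
r=n^{-1/2}+\min\{\Delta^\alpha,r_0,r_1\}. \tag{3}
$$

### 2.3. Identification and minimax risk

In the next two theorems we assume that $M\ge M_0$, a constant depending only on $\alpha,\beta$, and that $K\ge8M^3$. The schedule is one of the four designs.

Let $\mathcal D$ be the supremum of $|\Psi-\Psi'|$ over pairs of processes in $\bigcup_F\mathcal P(F)$ that give the same law of $O$. The two processes may follow different admissible rules.

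**Theorem 3.** *If there is an initial visit, or if the schedule is staggered and $\alpha+\beta>1$, then $\mathcal D=0$. In all other cases, $\mathcal D\asymp\Delta^\alpha$.*

For estimation we reveal the rule to the analyst, so that the risk reflects the missing covariates and not the difficulty of fitting a propensity model.

**Theorem 4.** *Uniformly in $n\ge1$ and $K$,*
$$
\sup_{F\ \mathrm{admissible}}\ \inf_{\hat\Psi}\ \sup_{P\in\mathcal P(F)}E_P|\hat\Psi-\Psi|\ \asymp\ n^{-1/2}+\min\{\Delta^\alpha,r_0,r_1\}.
$$

*Proof of Theorems 3 and 4.* See Appendix D. ∎

Table 1 lists the resulting orders when the number of visits is fixed.

**Table 1.** Order of the minimax risk for fixed $\Delta$ as $n\to\infty$.

| Design | $\alpha+\beta\le1$ | $\alpha+\beta>1$ |
|---|---|---|
| Common, no initial visit | $\Delta^\alpha$ | $\Delta^\alpha$ |
| Staggered, no initial visit | $\Delta^\alpha$ | $(\Delta^{2\beta+1}/n)^{(s-1)/(2s+1)}$ |
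| Either, with initial visit | $n^{-\alpha/(2\alpha+1)}$ | $n^{-\alpha/(2\alpha+1)}$ |

Some comments are in order.

- In the formal setting of ZJS, the visits are common and the processes start at the first one. Under our conditions the effect is then identified without a Markov assumption. The cost of dropping that assumption appears in the rate, which is $n^{-1/4}$ when $\alpha=1/2$.
- Diffusions, such as the Ornstein–Uhlenbeck process in their simulations, have $\alpha=\beta=1/2$. These exponents lie exactly on the boundary, and the boundary belongs to the side on which staggering fails.
- In every design, the parametric rate is available if and only if $K\gtrsim n^{1/(2\alpha)}$. Indeed, $r_0$ is of larger order than $n^{-1/2}$. Also, $r_1\lesssim n^{-1/2}$ forces $\Delta^{(2\beta+1)(s-1)}\lesssim n^{-3/2}$, and $(2\beta+1)(s-1)<3\alpha$. For $\alpha=1/2$, the number of visits per subject must be of the order of the number of subjects.
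- The theorems describe the least favorable rule. A particular rule, such as one that ignores the marker, can be easier.

## 3. A confounded process that imitates a randomized one

The lower bounds hold for every schedule and every $K\ge4$. In this section and in Appendices A and B, implicit constants depend only on $\alpha,\beta$.

**Theorem 5.** *There are $M_0$ and $c>0$, depending only on $\alpha,\beta$, with the following property. For $M\ge M_0$ and $K\ge4$, there are an admissible rule $F^\Delta$ with a four-dimensional marker and a process $P_0\in\mathcal P(F^\Delta)$, under which $\Psi=0$ and $A$ is independent of $(Y^0,X)$, such that the following hold for every schedule.*

*(i) Suppose that $P(0\in V)=0$, and that either $s\le1$ or $V\subset\Delta\mathbb Z$ almost surely. Then some $P_1\in\mathcal P(F^\Delta)$ has $\Psi=c\Delta^\alpha$ and gives the same law of $O$ as $P_0$. When $s\le1$, this remains true if the whole path of $Y$ is added to $O$.*

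*(ii) For every $n$ and every estimator, $\sup_{P\in\mathcal P(F^\Delta)}E_P|\hat\Psi-\Psi|\ge cr$.*

*Proof.* See Appendix B. ∎

Under $P_0$ the treatment is completely randomized, so FTSR and the controlling-the-future assumption both hold. In case (i), any estimator that is consistent under $P_0$ converges to the wrong value under $P_1$, and no diagnostic computed from the data can distinguish the two. Part (ii), together with Theorem 4, shows that no schedule with gaps of at least $\Delta$ improves on the order achieved by simple staggering with the same access to an initial visit.

The construction has two stages. We first choose the joint law of treatment and outcome, and then supply a marker that makes this law sequentially randomized.

### 3.1. Concealing the effect

Let $\ell_0\in[1,2)$ be $\Delta$ times a power of two, and put $\ell_j=2^{-j}\ell_0$. Extend treatment paths by zero outside $[0,1]$. For a dyadic subinterval $I$ of $[0,\ell_0]$, with left and right halves $I^-$ and $I^+$, let $\Lambda_I$ be the tent function of height one on $I$, and let
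$$
c_I(a)=\tfrac12\Bigl(\int_{I^-}a-\int_{I^+}a\Bigr).
$$
Sums over $I$ include one further index $*$, for which $|*|=\ell_0$, $\Lambda_*(t)=t/\ell_0$ and $c_*(a)=\int a$.

For $h\in\{\Delta,\Delta/2,\Delta/4,\dots\}$, the function
$$
C^h_t=\sum_{|I|>h}c_I(A)\Lambda_I(t)
$$
is the linear interpolant of $C$ on the grid $h\mathbb Z$. We also allow $h=0$, which gives $C^0=C$. Choose $h$ and an effect size $\delta$ such that
$$
0\le\delta\le c_0\Delta^\alpha,\qquad\text{and}\qquad\delta\le h^{s-1}\ \text{ if }s>1, \tag{4}
$$
where $c_0\le1$ is a small constant.

Under an auxiliary law $P^*$, let the following be independent:

- a Markov chain $A$ with unit switching rates and $A_0$ uniform on $\{0,1\}$;
- independent variables $\varepsilon_I$ with density $\frac12e^{-|x|}$;
- a smooth centered Gaussian process $\zeta$ with covariance $\Delta^{2\beta}k((t-u)/\Delta)$, where $k$ is the autocorrelation of a fixed smooth function supported in $[0,1]$, normalized so that $k(0)=1$;
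- a process $R$, specified in Section 3.2.

Put $\xi=\sum_I|I|^\beta\varepsilon_I\Lambda_I$, and define
$$
d_I(a)=\delta|I|^{-\beta}c_I(a)1\{|I|>h\},\qquad
\eta_I=\varepsilon_I-d_I(A),\qquad
Y^0=\zeta+\sum_I|I|^\beta\eta_I\Lambda_I . \tag{5}
$$
The series converge uniformly almost surely, because the largest $|\varepsilon_I|$ at level $j$ grows at most linearly in $j$. With $\Psi=\delta$, the outcome is
$$
Y=\zeta+\xi+\delta(C-C^h). \tag{6}
$$
The effect thus leaves no trace on the grid $h\mathbb Z$, and no trace anywhere if $h=0$.

To give this law a causal reading, we reverse the order of generation. We regard $\eta$ as a trait fixed at time $0$, and ask how treatment evolves given that trait. Let $\mathcal G_t=\sigma(\eta,\zeta,R,(A_u)_{u\le t})$.

**Lemma 6.** *Assume (4), with $c_0$ small enough. Under $P^*$, the $\mathcal G_t$-intensity of switching is $e^{U_t}$ in state $0$ and $e^{-U_t}$ in state $1$. Here $U_t$ is a function of $\eta$ and the treatment before $t$. For every $\eta$ and every treatment path,*
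$$
|U_t|\lesssim\delta,\qquad|U_{t+u}-U_t|\lesssim(1+N_{t+u}-N_t)\,u^\alpha. \tag{7}
$$

*Proof.* See Appendix A. ∎

The threshold comes from this lemma. At scale $\ell$, one switch bends $\delta C$ by an amount of order $\delta\ell$, while the noise has size $\ell^\beta$. Concealing the bend requires selection of strength $\delta\ell^{1-\beta}$, and (A2) permits $\ell^\alpha$. All scales can be concealed when $\alpha+\beta\le1$. Otherwise we must stop at the scale $h$ in (4).

### 3.2. Concealing the confounder

If $P(0\in V)>0$ and $\delta>0$, put $\tilde U_t=\min(1,t/\delta^{1/\alpha})\,U_t$. Otherwise put $\tilde U=U$. Reduce $c_0$ so that $|U_t|\le\Delta^\alpha/2$.

Under $P_1$, draw $(\eta,\zeta,R,A_0)$ from its $P^*$-law, and then run the treatment with rates $e^{\tilde U_t}$ in state $0$ and $e^{-\tilde U_t}$ in state $1$. Define $Y^0$ from $(\eta,\zeta)$ as in (5), and let $\Psi=\delta$. When $\tilde U=U$, this reproduces $P^*$. The law $P_0$ is the case $\delta=0$, in which $U=0$.

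The marker must convey $\tilde U$ to the physician and hide it from the analyst. Let $\gamma$ equal $1$ on $[0,1]$, vanish outside $(-1,2)$ and be linear in between. With $G_j$ independent and uniform on $[0,2\pi)$, set
$$
R_t=\sum_{j\ge4}G_j\,\gamma(6t/\Delta-j).
$$
Identify $\mathbb R^4$ with $\mathbb C^2$, and define
$$
X_t=\Delta^\alpha\bigl(e^{i(R_t+\phi_t)},\ e^{iR_{t+\Delta/2}}\bigr),\qquad
\phi_t=2\arcsin\frac{1+\Delta^{-\alpha}\tilde U_t}{2}. \tag{8}
$$
Since $R_t=0$ for $t\le\Delta/2$, we have for every $t$ that
$$
\bigl|X^{(1)}_t-X^{(2)}_{(t-\Delta/2)_+}\bigr|=2\Delta^\alpha\sin(\phi_t/2)=\Delta^\alpha+\tilde U_t. \tag{9}
$$
The rule $F^\Delta$ is
$$
F^0_t(x,a)=\frac1{F^1_t(x,a)}=\exp\Bigl\{\Bigl[\,\bigl|x^{(1)}_t-x^{(2)}_{(t-\Delta/2)_+}\bigr|-\Delta^\alpha\Bigr]_{-1}^{1}\Bigr\},
$$
where the bracket denotes truncation to $[-1,1]$. The physician compares a current measurement with one taken half a visit interval earlier. The same lag occurs in simulation model M4 of ZJS.

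**Lemma 7.** *Assume (4). For $M\ge M_0$, the rule $F^\Delta$ is admissible and $P_0,P_1\in\mathcal P(F^\Delta)$. The conditional law of $(X_v)_{v\in V}$, given $V$ and the paths of $A$ and $Y$, depends only on $V$ and is the same under $P_0$ and $P_1$.*

*Proof.* See Appendix A. ∎

## 4. Estimators that attain the bounds

Each estimator computes two statistics $T$ and $W$ from every subject. It then takes $\hat\Psi$ to minimize $|\bar T-\psi\bar W|$ over $\psi\in[-1,1]$, where bars denote sample means.

### 4.1. A g-estimator restricted to a window

Let $\hat X_u$ be the marker at the latest visit not after $u$, or at the first visit if there is no such visit. Put
$$
\hat\mu_t=(1-A_{t-})F^0_t(\hat X,A)-A_{t-}F^1_t(\hat X,A).
$$
Let $t_*=1/(8M^3)$, and let $v_*$ be the first visit at or after $t_*$. For $0<w\le t_*$, use
$$
Z=A_w-A_0-\int_0^w\hat\mu_t\,dt,\qquad T=ZY_{v_*},\qquad W=ZC_{v_*}. \tag{10}
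$$
This is a martingale estimating equation of the kind in Lok (2008), with markers carried forward. Let $\theta=\min(\Delta,w)^\alpha$ if there is an initial visit, and $\theta=\Delta^\alpha$ otherwise.

**Proposition 8.** *In each of the four designs, if $K\ge8M^3$ and $P\in\mathcal P(F)$, the estimator based on (10) satisfies*
$$E|\hat\Psi-\Psi|\lesssim\theta+(nw)^{-1/2}.$$

*Proof.* See Appendix C. ∎

### 4.2. A kink estimator for staggered visits

Moving a switch that precedes a visit changes the cumulative treatment at that visit. Moving a switch that follows the visit does not. A third difference of the treatment path detects this change of slope.

Fix a smooth function $p$ with values in $[0,1]$, supported in $[1/2,3/4]$ and not identically zero. For a bandwidth $h>0$, put
$$
Z(v)=A_{v+2h}-3A_{v+h}+3A_v-A_{v-h},
$$
$$
T=\sum_{v\in V}p(v)Z(v)(Y_v-Y_{v-\Delta}),\qquad
W=\sum_{v\in V}p(v)Z(v)(C_v-C_{v-\Delta}). \tag{11}
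$$
Whenever $v$ is a visit with $p(v)>0$, the time $v-\Delta$ is also a visit.

**Proposition 9.** *There is $c_2\in(0,1/3]$, depending only on $M$, such that the following holds. For the staggered schedule with any $K\ge4$, any $0<h\le c_2\Delta$ and any $P\in\bigcup_F\mathcal P(F)$, the estimator based on (11) satisfies*
$$
E|\hat\Psi-\Psi|\lesssim h^{s-1}+\Bigl(\frac{\Delta^{2\beta+1}}{nh^3}\Bigr)^{1/2}.
$$

*Proof.* See Appendix C. ∎

This estimator uses neither the marker nor the rule, so it applies even if the marker is never measured. Suppose that $s>1$, that $\Delta$ is fixed and that there is no initial visit. Theorem 5 then shows that measuring the marker at every visit and knowing the rule do not improve its worst-case rate.

## 5. Conclusion

We have found how far the results of ZJS extend when their restrictions on memory are replaced by Hölder regularity. Adjustment for the recorded covariates leaves an error of order $\Delta^\alpha$. Among the schedules considered, this order can be beaten in two ways: by a visit at the start of the history, or by varying the dates when $\alpha+\beta>1$. Formula (3) gives the gain from each, and shows that combining them yields nothing beyond the better of the two.

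The results have limitations. The least favorable rule depends on $\Delta$, and its marker is artificial. We do not know whether the same lower bounds hold when the outcome is the only marker. The risk bound of Proposition 8 requires a known rule, although Theorem 3 and Proposition 9 do not. The optimal window and bandwidth depend on the exponents, and we have not studied the constants or the numerical performance of the estimators. The kink estimator relies on accurate switching times and on the immediate effect in (1). Exponents equal to one, and designs that cluster visits closely, are not covered.

## Appendix A: Proofs of Lemmas 6 and 7

We use the following facts about counting processes [Jacod (1975)]. An initial law and a bounded predictable intensity functional determine a unique law of the process. If two laws share the initial law and have intensities $\lambda,\lambda'$ bounded above and away from zero, the likelihood formula gives their Kullback–Leibler divergence as
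$$
E\int_0^1\{\lambda_t\log(\lambda_t/\lambda'_t)-\lambda_t+\lambda'_t\}\,dt, \tag{12}
$$
with the expectation taken under the first law.

*Proof of Lemma 6.* We first bound the influence of a local change in treatment. For $0<u\le1$, let
$$
\omega(u)=2\delta\sum_{j:\ell_j>h}\ell_j^{-\beta}\min(u,\ell_j).
$$
Splitting the sum at $\ell_j=u$ gives $\omega(u)\lesssim\delta u^{1-\beta}$. If $s\le1$, this is $\lesssim u^\alpha$. If $s>1$, the inequality $\min(u,\ell)\le u^\alpha\ell^{1-\alpha}$ and (4) give $\omega(u)\lesssim\delta h^{1-s}u^\alpha\le u^\alpha$. Hence
$$
\kappa:=\omega(1)\lesssim\delta,\qquad\omega(u)\lesssim u^\alpha. \tag{13}
$$
Take $c_0$ small enough that $\kappa\le1$.

Let $f$ be a step function on $\mathbb R$ with $|f|\le1$ and $k$ jumps, vanishing outside a subinterval of $[0,1]$ of length $u$. For a dyadic interval $I$, we have $c_I(f)=0$ unless $f$ jumps in the interior of $I$. This happens for at most $k$ intervals at each level. Also $|c_I(f)|\le\min(u,|I|)/2$ and $|c_*(f)|\le u$. Therefore
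$$
\sum_I|d_I(f)|\le k\,\omega(u). \tag{14}
$$
Neither (14) nor the bound $\kappa\lesssim\delta$ uses (4).

Next we find the density of $P^*$. Let $Q$ be the law of $(A,\eta,\zeta,R)$ obtained by replacing $\eta$ with $\varepsilon$, so that the four components are independent. Define
$$
H(\eta,a)=\sum_I\bigl(|\eta_I+d_I(a)|-|\eta_I|\bigr).
$$
Fix a path $a$ with finitely many jumps. By (14), the finite-dimensional likelihood ratios of $(\varepsilon_I-d_I(a))_I$ with respect to $(\varepsilon_I)_I$ are uniformly bounded and converge to $e^{-H(\eta,a)}$. Bounded convergence on cylinder sets gives
$$dP^*/dQ=e^{-H(\eta,A)}.$$
If $a-a'$ is a function $f$ as in (14), then
$$
|H(\eta,a)-H(\eta,a')|\le k\,\omega(u). \tag{15}
$$

Let $B$ be a fresh unit-rate chain started in state $b$ at time $t$, and let $N^B$ be its number of switches up to time $1$. Averaging over $B$ alone, define
$$
q_t(b)=E_B\exp\{-H(\eta,\ A1_{[0,t)}+B1_{[t,1]})\},\qquad U_t=\log\frac{q_t(1)}{q_t(0)}.
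$$
Put $g=\exp\{-H(\eta,A1_{[0,t)})\}$. By (15), the integrand lies between $ge^{-\kappa(N^B+2)}$ and $ge^{\kappa(N^B+2)}$. Since $N^B$ is Poisson with mean at most one,
$$e^{-3\kappa}\le q_t(b)/g\le e^{4\kappa}.$$
Thus $|U_t|\le7\kappa$, which is the first bound in (7).

For the second bound, write $q_t(b)=q'+q''$, where $q'$ is the contribution of the event that $B$ does not switch in $[t,t+u]$. This event has probability $e^{-u}$, and given it, $B$ restarts from $b$ at time $t+u$. The paths entering $q'$ and $q_{t+u}(b)$ then differ by $(b-A)1_{[t,t+u)}$, which has at most $N_{t+u}-N_t+2$ jumps. By (15),
$$
|\log q'-\log q_{t+u}(b)|\le u+(N_{t+u}-N_t+2)\,\omega(u).
$$
Keeping only the event $N^B=0$ gives $q'\ge ge^{-3}$. On the other hand,
$$
q''\le g\,E_B\bigl[e^{N^B+2};\ B\text{ switches in }[t,t+u]\bigr]\le g\,e^{e+1}\bigl(e^{(e-1)u}-e^{-u}\bigr)\lesssim gu .
$$
So $0\le\log q_t(b)-\log q'\lesssim u$. Together with (13), these bounds prove (7). They also show that the adapted process $q_t(b)$ is continuous, and hence predictable.

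It remains to identify the intensity. By the strong Markov property under $Q$, we have $E_Q[e^{-H}\mid\mathcal G_\sigma]=q_\sigma(A_\sigma)$ when $\sigma$ is a fixed time or a switching time. For a nonnegative predictable process $f$, it follows that
$$
\begin{aligned}
E^*\int f_t\,dN_t&=E_Q\int f_t\,q_t(1-A_{t-})\,dN_t\\
&=E_Q\int f_t\,q_t(1-A_{t-})\,dt
=E^*\int f_t\,\frac{q_t(1-A_{t-})}{q_t(A_{t-})}\,dt .
\end{aligned}
$$
The last ratio is $e^{U_t}$ in state $0$ and $e^{-U_t}$ in state $1$. ∎

*Proof of Lemma 7.* The rule takes values in $[1/e,e]$. It satisfies (2) for $M\ge2e$, with $\rho_t$ giving equal mass to $t$ and $(t-\Delta/2)_+$. We verify Definition 2 for $P_1$, which includes $P_0$ as a special case.

For (A1), the path $Y^0$ is $\mathcal G_0$-measurable and $X$ is $\mathcal G_t$-adapted, so $\mathcal F_t\subset\mathcal G_t$. By (9), the rates $e^{\pm\tilde U_t}$ are those prescribed by $F^\Delta$. The compensated counting process is therefore a $\mathcal G_t$-martingale adapted to $\mathcal F_t$, and so is an $\mathcal F_t$-martingale.

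For (A2), the second bound in (7) holds for $\tilde U$ as well, since $\delta\min(1,u/\delta^{1/\alpha})\le u^\alpha$. The intensity is at most $e$, so $\|N_1\|\lesssim1$ and
$$\|\tilde U_{t+u}-\tilde U_t\|\lesssim u^\alpha .$$
This controls the rates. The process $R$ has Lipschitz constant $O(1/\Delta)$, and the argument of the arcsine in (8) lies in $[1/4,3/4]$. Thus
$$
|X_{t+u}-X_t|\lesssim\Delta^\alpha\min(1,u/\Delta)+|\tilde U_{t+u}-\tilde U_t|,
$$
whose norm is $\lesssim u^\alpha$.

For (A3), the law of $Y^0$ is the same under $P_1$ as under $P^*$, where $Y^0=\zeta+\xi-\delta C^h$. At each level, at most two tents contribute to an increment. Hence
$$
\|\xi_{t+u}-\xi_t\|\lesssim\sum_j\ell_j^\beta\min(1,u/\ell_j)\lesssim u^\beta .
$$
Moreover $\|\zeta_{t+u}-\zeta_t\|\lesssim\Delta^\beta\min(1,u/\Delta)\le u^\beta$, the function $C^h$ is 1-Lipschitz, and $\|Y^0_0\|=\Delta^\beta$. All constants so far depend only on $\alpha,\beta$, and we take $M_0$ larger than each of them.

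Finally, consider the marker readings. The rates do not involve $R$, so $R$ is independent of $(V,A,\eta,\zeta)$. Given $V$, the times $v$ and $v+\Delta/2$, for visits $v\ge\Delta$, are at least $\Delta/2$ apart. The values of $R$ at these times involve disjoint sets of the $G_j$, and each contains some $G_j$ with coefficient one. They are therefore independent and uniform modulo $2\pi$.

Given $(V,A,\eta,\zeta)$, the offsets $\phi_v$ are fixed. All coordinates of the readings at visits $v\ge\Delta$ are thus independent and uniform on the circle of radius $\Delta^\alpha$. If a visit at $0$ is possible, then $\tilde U_0=0$, and $X_0$ is the same constant under both laws. Since $Y$ is a function of $(A,\eta,\zeta)$, the claim follows. ∎

## Appendix B: Proof of Theorem 5

Given $0<\delta\le c_0\Delta^\alpha$, choose $h$ as follows. If $s\le1$, take $h=0$. If $s>1$, take the smallest $h\in\{\Delta,\Delta/2,\dots\}$ with $h^{s-1}\ge\delta$. This exists because $\Delta^{s-1}\ge\Delta^\alpha$, and it satisfies $h<2\delta^{1/(s-1)}$. In both cases (4) holds. By Lemma 7, it is enough to compare the laws of the reduced data
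$$O^-=(V,A,(Y_v)_{v\in V}).$$

*Part (i).* Here $P_1=P^*$. By (6), $Y=\zeta+\xi$ at every visit, and at all times if $s\le1$. The law of $(V,A,\zeta,\xi)$ does not depend on $\delta$. This proves (i) for any $c\le c_0$.

*Part (ii).* We use two standard inequalities [Tsybakov (2009), Chapter 2]. The first is Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$. The second says that if two parameter values differ by $\delta$, then every estimator has mean absolute error at least $\delta(1-\mathrm{TV})/2$ under one of them. Here TV is the total variation distance between the laws of the sample.

First compare $P^*$ with $P_0$. Given $(V,A,\xi)$, the outcomes at the visits are independent normal variables with variance $\Delta^{2\beta}$. By (6), their means under the two laws differ by $\delta(C_v-C^h_v)$. We have $|C_v-C^h_v|\le h$. This difference vanishes unless $A$ switches in the grid cell containing $v$, which has probability at most $h$. There are at most $K$ visits after time $0$, so the divergence between the two laws of $O^-$ is at most
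$$
\frac{\delta^2h^3}{2\Delta^{2\beta+1}}. \tag{16}
$$
It is zero if $s\le1$, or if $V\subset\Delta\mathbb Z$ almost surely.

Next compare $P^*$ with $P_1$. They coincide unless $P(0\in V)>0$. In that case their log intensities differ by $O(\delta)$, and only before time $\delta^{1/\alpha}$. By (12), the divergence between their laws of $(\eta,\zeta,A)$ is
$$
O(\delta^{2+1/\alpha}). \tag{17}
$$
Under both laws, $O^-$ is the same function of these variables and the independent $V$. So (17) also bounds the divergence for $O^-$.

Take $\delta=c_1\min\{\Delta^\alpha,r_0,r_1\}$ with $c_1\le c_0$. When the first divergence is present, (16) shows that $n$ times it is
$$\lesssim n\delta^{(2s+1)/(s-1)}\Delta^{-2\beta-1}\le c_1^2 .$$
When the second is present, $n$ times it is $\lesssim n\delta^{(2\alpha+1)/\alpha}\le c_1^2$. By Pinsker's inequality and the triangle inequality, the samples under $P_0$ and $P_1$ are at total variation distance $O(c_1)$. For small $c_1$, the maximal risk is at least $\delta/4$.

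It remains to obtain the term $n^{-1/2}$. Keep the $P_0$-law of $(Y^0,X,A)$, but set $\Psi=\delta$. This process is also in $\mathcal P(F^\Delta)$. Its data are obtained from those of $P_0$ by replacing $\varepsilon_I$ with $\varepsilon_I+d_I(A)$, where now $h=0$.

Shifting a Laplace variable by $d$ has divergence $|d|+e^{-|d|}-1\le d^2/2$. By (14), the divergence per subject is therefore at most
$$\tfrac12\kappa^2E(N_1+2)^2\lesssim\delta^2 .$$
Taking $\delta$ to be a small multiple of $n^{-1/2}$ gives a risk $\gtrsim n^{-1/2}$. The larger of the two lower bounds is $\gtrsim r$. ∎

## Appendix C: Proofs of Propositions 8 and 9

We adjoin the independent schedule $V$ to $\mathcal F_0$. Put
$$
\mu_t=(1-A_{t-})\lambda^0_t-A_{t-}\lambda^1_t,\qquad m_t=A_t-A_0-\int_0^t\mu_u\,du .
$$
By (A1), $m$ is a square-integrable martingale whose predictable variation has density in $[1/M,M]$. The path $Y^0$ is $\mathcal F_0$-measurable.

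Let $B_1,B_2$ be $\mathcal F_0$-measurable sets of times. Compensating the later switch first, and then the earlier one, gives
$$
E\bigl[\#\{(t,u)\in B_1\times B_2:\ t\ne u\text{ are switching times}\}\bigm|\mathcal F_0\bigr]\le M^2|B_1||B_2|. \tag{18}
$$

For either estimator, let $S=T-\Psi W$. The definition of $\hat\Psi$ gives $|\hat\Psi-\Psi||\bar W|\le2|\bar S|$. Since also $|\hat\Psi-\Psi|\le2$, every number $\nu>0$ satisfies
$$
\nu E|\hat\Psi-\Psi|\le2\bigl\{|ES|+|EW-\nu|+n^{-1/2}(\|S\|+\|W\|)\bigr\}. \tag{19}
$$

*Proof of Proposition 8.* For $u\le w$, the visit used in $\hat X_u$ is within $2\Delta$ of $u$. If there is an initial visit, it is also within $w$ of $u$. By (A2) and (2),
$$
\|\hat\mu_t-\mu_t\|\lesssim\theta\quad(t\le w),\qquad\|Z-m_w\|\lesssim w\theta. \tag{20}
$$
Here $S=ZY^0_{v_*}$, and $E[m_wY^0_{v_*}]=0$. With $\nu=E[m_wC_{v_*}]$, we obtain
$$
|ES|+|EW-\nu|\lesssim w\theta. \tag{21}
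$$
Since $|Z-m_w|\le Mw$, we have $E[Z^2\mid\mathcal F_0]\lesssim w$. Hence $\|S\|+\|W\|\lesssim w^{1/2}$.

To bound $\nu$ from below, note that $\Delta\le t_*$ implies $t_*\le v_*\le2t_*$. Fix $t\le2t_*$ and let $u=\min(w,t)$. We have $E[|m_u|\mid\mathcal F_0]\le2Mu$, and so
$$
\begin{aligned}
E[m_wA_t\mid\mathcal F_0]&=E\Bigl[m_u^2+m_u\int_0^t\mu_{t'}\,dt'\Bigm|\mathcal F_0\Bigr]\\
&\ge u\Bigl(\frac1M-2M^2t\Bigr)\ge\frac u{2M}.
\end{aligned}
$$
Integration over $t\in[0,v_*]$ gives
$$
\nu\ge wt_*/(4M). \tag{22}
$$
Now apply (19). ∎

*Proof of Proposition 9.* Let
$$J(v)=A_v-A_{v-h},\qquad D(v)=C_v-C_{v-\Delta},\qquad D^0(v)=Y^0_v-Y^0_{v-\Delta}.$$
Write $\nabla f(v)=f(v+h)-f(v)$, with adjoint $\nabla_*f(v)=f(v-h)-f(v)$. Then $Z=\nabla^2J$. Averaging over $\tau$ and shifting the variable of integration gives
$$
ES=K\int E[\nabla J\cdot\nabla_*(pD^0)]\,dv,\qquad
EW=K\int E[J\cdot\nabla_*^2(pD)]\,dv. \tag{23}
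$$
Both integrands vanish outside $[1/2,3/4+2h]$. Since $h\le\Delta/3\le1/12$, all times that occur lie in $[0,1]$.

We first bound $ES$. We have
$$
|\mu_{t+h}-\mu_t|\le\sum_b|\lambda^b_{t+h}-\lambda^b_t|+2M\,1\{A_{(t+h)-}\ne A_{t-}\}.
$$
Given $\mathcal F_0$, the last event has probability at most $Mh$. By (A2),
$$
\bigl\|E[\nabla J(v)\mid\mathcal F_0]\bigr\|=\Bigl\|\int_{v-h}^vE[\mu_{t+h}-\mu_t\mid\mathcal F_0]\,dt\Bigr\|\lesssim h^{1+\alpha}.
$$
The variable $\nabla_*(pD^0)(v)$ is $\mathcal F_0$-measurable, and its norm is $O(h^\beta)$ by (A3). The Cauchy–Schwarz inequality gives
$$
|ES|\lesssim Kh^{1+s}. \tag{24}
$$

We next bound $EW$ from below. Since $p$ is smooth and $D$ is bounded and 1-Lipschitz,
$$
\nabla_*^2(pD)(v)=p(v-h)\{\nabla_*^2C(v)-\nabla_*^2C(v-\Delta)\}+O(h^2),
$$
with a deterministic error bound. The error contributes $O(h^3)$ to the integrand in (23), because $E|J(v)|\le Mh$. Furthermore,
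$$
J(v)=\int_{(v-h,v]}dA_t,\qquad\nabla_*^2C(v)=\int_{(v-2h,v]}(h-|t-v+h|)\,dA_t .
$$
In the product of these two sums, the terms that pair a switch with itself add up to $\int_{(v-h,v]}(v-t)\,dN_t$. Its expectation is at least $h^2/(2M)$. By (18), pairs of distinct switches contribute $O(h^3)$.

The product $J(v)\nabla_*^2C(v-\Delta)$ contains only pairs of distinct switches, so its expectation is also $O(h^3)$. For $c_2$ small enough, we conclude that
$$
EW\ge K\Bigl\{\frac{h^2}{2M}\int p-O(h^3)\Bigr\}\gtrsim Kh^2. \tag{25}
$$

Finally, we bound the second moments. Both $S$ and $W$ are built from $Z(v)=\int k_v\,dA$, where $|k_v|\le2$ and $k_v$ is supported in $(v-h,v+2h]$. These windows are disjoint for different visits. The coefficients $g_v=p(v)D^0(v)$ are $\mathcal F_0$-measurable. Splitting $dA=dm+\mu\,dt$ and using $Kh\le1$, we get
$$
E[S^2\mid\mathcal F_0]\lesssim h\sum_vg_v^2+h^2\Bigl(\sum_v|g_v|\Bigr)^2\lesssim h\sum_vg_v^2 .
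$$
Therefore $ES^2\lesssim Kh\Delta^{2\beta}$.

Also, $|W|$ is at most $2\Delta$ times the number of switches in the union of the windows. That union has length at most $3Kh\le1$, so (18) gives $EW^2\lesssim Kh\Delta^2$. Substitute these bounds, (24) and (25) into (19), with $\nu=EW$. ∎

## Appendix D: Proofs of Theorems 3 and 4

*Proof of Theorem 4.* The lower bound is Theorem 5(ii). For the upper bound, Proposition 8 with $w=t_*$ gives risk $O(\Delta^\alpha+n^{-1/2})$. If there is an initial visit, the choice $w=t_*n^{-1/(2\alpha+1)}$ gives $O(r_0)$.

The term $r_1$ matters only when the schedule is staggered, $s>1$ and $r_1\le\Delta^\alpha$. In that case let $h_*=(\Delta^{2\beta+1}/n)^{1/(2s+1)}$. Then
$$h_*^{s-1}=r_1\le\Delta^\alpha\le\Delta^{s-1},$$
so $h_*\le\Delta$. Proposition 9 with $h=c_2h_*$ gives risk $O(r_1)$. We use whichever of these estimators has the smallest bound. ∎

*Proof of Theorem 3.* If the schedule is staggered and $s>1$, Proposition 9 supplies a consistent estimator that does not depend on the rule. Hence $\mathcal D=0$. In the cases where $\mathcal D\asymp\Delta^\alpha$ is asserted, the lower bound is Theorem 5(i).

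For the remaining claims, let $P\in\mathcal P(F)$ and $P'\in\mathcal P(F')$ give the same law of $O$. Form $\hat\mu,Z$ from $F$ and $\hat\mu',Z'$ from $F'$, as in (10). If there is an initial visit, take $t_0=0$ and any $w\le t_*$. Otherwise take $t_0=2\Delta$ and $w=t_*$. The process
$$
f_t=(\hat\mu_t-\hat\mu'_t)\,1\{t_0<t\le w,\ t\notin V\}
$$
is bounded, is a function of the data, and is predictable under both laws. The mean of $\int f\,dA$ is the same under both, so $E\int f\mu\,dt=E'\int f\mu'\,dt$. By (20),
$$
E\int f^2dt=E\int f(\hat\mu-\mu)\,dt-E'\int f(\hat\mu'-\mu')\,dt
\lesssim\Bigl(E\int f^2dt\Bigr)^{1/2}w^{1/2}\theta .
$$
It follows that
$$\|Z-Z'\|\le w^{1/2}\Bigl(E\int f^2dt\Bigr)^{1/2}+Mt_0\lesssim w\theta .$$

By (21), both $E[Z(Y_{v_*}-\Psi C_{v_*})]$ and $E[Z'(Y_{v_*}-\Psi'C_{v_*})]$ are $O(w\theta)$. Replacing $Z'$ by $Z$ changes the second by $O(w\theta)$. Subtraction gives
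$$|\Psi-\Psi'|\,|E[ZC_{v_*}]|\lesssim w\theta .$$
Now (21), (22) and $|\Psi-\Psi'|\le2$ yield $|\Psi-\Psi'|\lesssim\theta$. Without an initial visit, this says that $\mathcal D\lesssim\Delta^\alpha$. With one, $\theta\le w^\alpha$, and letting $w\downarrow0$ gives $\mathcal D=0$. ∎
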